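# Limits of High-Order Adaptation in Minimax Classification under Concept Drift with Restricted Access to Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive minimax risk classifiers (AMRCs) track a drifting vector of feature means, and their guarantees approach the smallest minimax risk as the tracking error vanishes. These guarantees require exact optimization over the whole instance set, whereas efficient implementations use only observed instances or a few subgradients per time step. This paper determines the cost of such restricted access up to constant factors. We consider $m$ bounded features, optimal parameters of bounded 1-norm, and means that are smooth of order $s$ on a time scale $W$, with $\log m\ll W\le m$. The distributions are otherwise arbitrary. For learners that only see the stream, the optimal excess of mistakes per step is $(\log m/W)^{2/5}$ for every $s\ge2$, even if all the mean vectors are given in advance. Restarted mirror descent with one scalar learning rate attains this value. With $K\ge1$ subgradients per step, the optimal instantaneous excess error is $(\log m/W)^{s/(2s+1)}+(\log m/(KW))^{2s/(5s+1)}$. It is attained by an AMRC that optimizes ahead of time and reports a computable bound.

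## 1. Introduction

A classifier that operates under concept drift has to find out how the distribution is moving and turn that information into a classification rule. The AMRCs of Álvarez et al. (2022) treat these tasks separately. They track each feature mean with a kinematic model of order $k$, and then minimize the worst-case error probability over the distributions compatible with the estimates. Theorem 1 of that paper bounds the excess over the smallest minimax risk by a quantity that vanishes for exact estimates. Better tracking thus appears to yield better classification without limit. Later guarantees for evolving tasks are also governed by the accuracy of mean estimates (Álvarez et al., 2025).

However, the minimax problem has constraints for every possible instance. To keep the cost per step constant, Álvarez et al. (2022) run a fixed number of warm-started subgradient iterations, with constraints generated by the instances observed. Their guarantees do not cover the effect of these restrictions. The convergence results of Bondugula et al. (2025) for constraint generation address a fixed dataset.

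Existing lower bounds do not quantify this effect either. Statistical bounds under drift rely on the difficulty of estimating the current distribution (Mazzetto & Upfal, 2023; Jia et al., 2023). They give the exponent $s/(2s+1)$ for smoothness $s$, and their hard examples become trivial once the means are revealed. Madden et al. (2021) bound the tracking error of first-order methods on smooth, strongly convex objectives. Demidovich & Richtárik (2027) separate statistical error from optimization delay in drifting regression, with matching bounds for methods whose step sizes are capped and whose schedules ignore the labels.

This paper establishes the limits of minimax classification for arbitrary learners with restricted access to the instance set. The results hold for high-dimensional problems with bounded features, bounded parameters, and smooth means, as specified in Section 2. The contributions are the following.

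- We show that learners that only see the stream cannot improve on the exponent $2/5$ for accumulated mistakes, even with exact knowledge of all past and future means. For $s\ge2$, a method with a scalar learning rate attains that exponent.
- We determine the optimal instantaneous error with $K\ge1$ subgradients per step. For $s\ge2$, the statistical rate requires $K$ to grow polynomially with $W/\log m$.
- We determine the optimal accumulated mistakes with $K\ge1$ subgradients per step when the distributions may react to the learner's rule.
- We present an AMRC that attains each of the last two rates by solving forecast problems at adaptively chosen future times.

Section 2 specifies the setting, and Section 3 states the optimal rates. Sections 4 and 5 describe the hard scenarios and the matching algorithm. Complete proofs are given in the appendices.

**Notations:** vectors are written in bold, except for instances; $(\cdot)_+$ is the positive part; $\nabla^r$ is the $r$-th forward difference in time; and $L=\log m$. The positive constants $c$, $C$, and $C_0$ depend only on the parameters $s$ and $B$ defined below, and $\asymp$ means equality up to such constants.

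## 2. Preliminaries

This section reviews the facts needed about minimax risk classifiers and then defines the scenarios, learners, and performance criteria.

### 2.1 Minimax risk classifiers

We identify instances with their features, so that the instance set $\mathcal X$ is a finite subset of $[-1,1]^d$. The labels are $\mathcal Y=\{-1,+1\}$, and the feature mapping is the one-hot encoding
$$\Phi(x,y)=\big[\mathbb 1\{y=+1\}x^{\mathrm T},\ \mathbb 1\{y=-1\}x^{\mathrm T}\big]^{\mathrm T}\in\mathbb R^m,\qquad m=2d.$$
A rule $\mathrm h$ assigns label $y$ to $x\in[-1,1]^d$ with probability $\mathrm h(y|x)$. Its error probability under a distribution $\mathrm p$ is $\ell(\mathrm h,\mathrm p)$.

Given a mean vector $\boldsymbol\tau_t$, let $\mathcal U_t^\infty$ be the set of distributions on $\mathcal X\times\mathcal Y$ with $\mathbb E_{\mathrm p}\Phi=\boldsymbol\tau_t$. The worst-case error of a rule and the smallest minimax risk are
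$$\overline R_t(\mathrm h)=\max_{\mathrm p\in\mathcal U_t^\infty}\ell(\mathrm h,\mathrm p),\qquad R_t^\infty=\min_{\mathrm h}\overline R_t(\mathrm h).$$
Define
$$\varphi_x(\boldsymbol\mu)=\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\boldsymbol\mu-1}{|\mathcal C|},\qquad \varphi=\max_{x\in\mathcal X}\varphi_x,$$
$$F(\boldsymbol\mu,\boldsymbol\tau)=1-\boldsymbol\tau^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu).$$
Then $R_t^\infty=\min_{\boldsymbol\mu}F(\boldsymbol\mu,\boldsymbol\tau_t)$ (Mazuelas et al., 2020).

Each parameter determines a rule $\mathrm h^{\boldsymbol\mu}(y|x)=(\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi_x(\boldsymbol\mu))_+$, whose values sum to one by the definition of $\varphi_x$. This rule satisfies
$$1-\mathrm h^{\boldsymbol\mu}(y|x)\le 1-\Phi(x,y)^{\mathrm T}\boldsymbol\mu+\varphi_x(\boldsymbol\mu),\qquad\text{so that}\qquad \overline R_t(\mathrm h^{\boldsymbol\mu})\le F(\boldsymbol\mu,\boldsymbol\tau_t).\tag{1}$$

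### 2.2 Problem formulation

A *scenario* consists of an ordered instance set $\mathcal X$, a deterministic sequence $\boldsymbol\tau_1,\boldsymbol\tau_2,\dots$, and distributions $\mathrm p_t\in\mathcal U_t^\infty$. It is *oblivious* if the distributions are fixed beforehand and the samples are independent. A general scenario may be *reactive*, meaning that $\mathrm p_t$ can depend on the past and on the current rule. For integers $s,W\ge1$ and a constant $B\ge5$, we assume the following at all times.

**(A1)** $\|\nabla^r\boldsymbol\tau_t\|_\infty\le W^{-r}$ for $r=1,\dots,s$.

**(A2)** $F(\cdot,\boldsymbol\tau_t)$ has a minimizer $\boldsymbol\mu_t^\infty$ with $\|\boldsymbol\mu_t^\infty\|_1\le B$.

Assumption (A1) is a deterministic counterpart of the kinematic model of order $k=s-1$. It constrains only the means.

A *learner with budget $K$* knows the numerical parameters but not $\mathcal X$. At step $t$, it makes at most $K$ oracle calls. Each call submits any $\boldsymbol\mu\in\mathbb R^m$ and receives the first $x\in\mathcal X$ that maximizes $\varphi_x(\boldsymbol\mu)$, which gives the value and a subgradient of $\varphi$. The learner then outputs a rule $\mathrm h_t$. Finally, $(x_t,y_t)\sim\mathrm p_t$ is drawn, $\hat y_t\sim\mathrm h_t(\cdot|x_t)$ is predicted, and the sample is revealed.

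Learners may randomize, output arbitrary rules, and use unlimited memory and computation. Algorithm 4 of Álvarez et al. (2022) has budget $K=0$, because all its constraints come from observed instances. The same iteration with exact subgradients of $\varphi$ makes one call per iterate.

We measure accumulated mistakes and instantaneous error after an initial period:
$$\mathcal M=\inf\sup\frac1T\sum_{t=T+1}^{2T}\big(\mathbb P\{\hat y_t\ne y_t\}-R_t^\infty\big),$$
$$\mathcal I=\inf\sup\max_{T<t\le2T}\mathbb E\big(\ell(\mathrm h_t,\mathrm p_t)-R_t^\infty\big)_+ .$$
The infima range over learners with budget $K$, and the suprema over scenarios satisfying (A1) and (A2). All results concern the regime
$$C_0\log m\le W\le m,\qquad T\text{ a positive multiple of }W,\qquad T\le\exp(m/40),\tag{2}$$
with $C_0$ sufficiently large. We write
$$\varepsilon_0=\Big(\frac LW\Big)^{\frac s{2s+1}},\qquad \xi=\frac L{(K+1)W},\qquad K^*=\Big(\frac WL\Big)^{\frac{s-1}{4s+2}}.$$

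## 3. Optimal performance guarantees

This section gives the optimal rates without and with oracle calls. The reference value is the statistical rate $\varepsilon_0$, which is optimal for both criteria when $\mathcal X$ is known (Appendix D).

### 3.1 Learning from the stream alone

The first result shows that the benefit of smoothness ends at $s=2$ for learners that never query the instance set.

**Theorem 1.** Assume (2), and let $K=0$ and $s\ge2$. Then
$$\mathcal M\asymp\Big(\frac{\log m}W\Big)^{2/5}.$$
The lower bound holds for oblivious scenarios, even if the learner receives all the vectors $\boldsymbol\tau_t$ and values $R_t^\infty$ in advance. The upper bound is attained by periodically restarted online mirror descent with a constant scalar learning rate.

*Proof.* See Appendix C. ∎

Any tracking technique provides at most the exact mean vectors. Hence, for $K=0$, no multidimensional or high-order tracker improves the worst-case order of mistakes of a conventional method. For $T=W$, the optimal total excess is of order $T^{3/5}(\log m)^{2/5}$.

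Theorem 1 is consistent with the guarantees of Álvarez et al. (2022), which give zero excess for exact means and exact optimization. It shows that those guarantees cannot be extended to an implementation that uses only observed instances.

### 3.2 Learning with $K$ subgradients per step

The second result quantifies how oracle calls restore the benefit of smoothness.

**Theorem 2.** Assume (2), and let $K\ge1$ and $s\ge1$. Then
$$\mathcal I\asymp\Big(\frac{\log m}W\Big)^{\frac s{2s+1}}+\Big(\frac{\log m}{KW}\Big)^{\frac{2s}{5s+1}},\tag{3}$$
$$\mathcal M\asymp\Big(\frac{\log m}W\Big)^{\frac s{2s+1}}+\Big(\frac{\log m}{KW}\Big)^{\frac25}.\tag{4}$$
The lower bound in (3) holds for oblivious scenarios. The second term of the lower bound in (4) uses reactive scenarios. For oblivious scenarios, (4) holds with $\mathbb E\overline R_t(\mathrm h_t)$ in place of $\mathbb P\{\hat y_t\ne y_t\}$.

*Proof.* See Appendix D. ∎

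The last statement limits computable mistake bounds even with independent samples. Indeed, any error bound that holds over an uncertainty set containing $\mathcal U_t^\infty$ is at least $\overline R_t(\mathrm h_t)$.

By (3), the instantaneous error has order $\varepsilon_0$ exactly when $K$ is at least of order $K^*$. By (4), the corresponding threshold for mistakes is $(W/L)^{(s-2)_+/(4s+2)}$. Table 1 lists the exponents for the kinematic orders used by Álvarez et al. (2022).

*Table 1. Exponents of $L/W$ in the optimal rates, and of $W/L$ in the budget needed to reach $\varepsilon_0$.*

| Order $k=s-1$ | $\mathcal X$ known | $\mathcal M$, constant $K\ge1$ | $\mathcal I$, constant $K\ge1$ | Budget for $\mathcal M$ | Budget for $\mathcal I$ |
|---|---|---|---|---|---|
| 0 | 1/3 | 1/3 | 1/3 | 0 | 0 |
| 1 | 2/5 | 2/5 | 4/11 | 0 | 1/10 |
| 2 | 3/7 | 2/5 | 3/8 | 1/14 | 1/7 |
| limit $k\to\infty$ | 1/2 | 2/5 | 2/5 | 1/4 | 1/4 |

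## 4. Hard scenarios with known mean vectors

This section describes the construction behind the terms that are not statistical. A parameter $\nu$ sets the fraction of time steps at which the learner is tested.

**Theorem 3.** Assume (2) and $0\le K\le K^*$. Let $\nu\in[\xi^{2/(5s+1)},1/16]$ with $\nu W$ an integer, and let $\epsilon=c\,\xi^{2/5}\nu^{-1/5}$ for a suitably small $c$. Consider any learner with budget $K$ that is told $\boldsymbol\tau_t$ and $R_t^\infty$ at the start of step $t$. If $K=0$, it may be told all these quantities in advance. The following hold for scenarios satisfying (A1) and (A2).

(a) In some scenario, the average of $\mathbb P\{\hat y_t\ne y_t\}-R_t^\infty$ over $T<t\le2T$ is at least $\nu\epsilon/4$. The scenario is oblivious if $K=0$.

(b) If $K\ge1$, in some oblivious scenario the average of $\mathbb E\overline R_t(\mathrm h_t)-R_t^\infty$ over $T<t\le2T$ is at least $\nu\epsilon/4$.

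(c) If $K\ge1$, in some oblivious scenario $\mathbb E(\ell(\mathrm h_t,\mathrm p_t)-R_t^\infty)_+\ge\epsilon/4$ for some $T<t\le2T$.

*Proof.* See Appendix A. ∎

At each test step, the label of a known instance is a hidden sign. A second instance, the *key*, cancels the contribution of that sign to the mean vector. The optimal rule has an advantage of order $\epsilon$ on the known instance, and a learner that has not found the key has none. Each key is protected by order $K$ *guards*, whose signs have to be discovered before the oracle discloses the key.

A parameter of bounded norm can encode order $L/\epsilon^2$ signs with margin $\epsilon$. In the construction, the smallest minimax risk is curved along the mean path, so only the signs of about $W\sqrt{\nu\epsilon}$ consecutive steps matter at once. The condition $(K+1)W\sqrt{\nu\epsilon}\le cL/\epsilon^2$ then determines $\epsilon$.

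The learner could try to find the keys long in advance. To prevent this, the mean moves by order $\epsilon$ in a random direction shortly before the tests, and that direction selects one of exponentially many families of keys. Assumption (A1) permits this movement within $\nu W$ steps when $\epsilon\le c\nu^s$. The smallest admissible $\nu$ yields the exponent in (3), and a constant $\nu$ yields that in (4).

**Remark.** The only property of the oracle's objective used in the proof is the convexity of $x\mapsto\varphi_x(\boldsymbol\mu)$. Theorem 3 therefore also holds if each call maximizes an arbitrary convex function over $\mathcal X$.

## 5. Efficient learning with look-ahead

This section presents a learner that matches the lower bounds for $K\ge1$. During each block of time steps, it spends its calls on the minimax problems forecast for the next block.

We use the standard guarantee of entropic mirror descent on the ball $\|\boldsymbol\mu\|_1\le B$ (Kivinen & Warmuth, 1997; Shalev-Shwartz, 2012).

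**(MD)** For at most $Q$ convex losses whose subgradients have infinity norm at most 2, a constant learning rate gives regret at most $C\sqrt{QL}$ against every point of the ball.

In particular, for $\|\boldsymbol\tau\|_\infty\le1$, the best of $Q$ iterates minimizes $F(\cdot,\boldsymbol\tau)$ over the ball within $C\sqrt{L/Q}$. We call this iterate $\mathrm{Solve}(\boldsymbol\tau)$. It costs $Q$ calls, which also provide its value of $\varphi$.

For an accuracy $\eta$, let $H$ be the power of two in $[W\eta^{1/s},2W\eta^{1/s})$, and set
$$J=\lfloor KH\eta^2/L\rfloor,\qquad Q=\lfloor KH/(J+2)\rfloor .$$

**Algorithm 1: AMRC with look-ahead.** For each $n=2H,3H,\dots$, carry out steps 1–3 with the calls of times $n,\dots,n+H-1$. The rules before time $3H$ are arbitrary.

1. Fit a least-squares polynomial of degree at most $s-1$ to each component of $\Phi(x_t,y_t)$ over $n-H\le t<n$. Clip its values to $[-1,1]$ to obtain forecasts $\widehat{\boldsymbol\tau}_t$ on $I=[n+H,n+2H]$.
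2. Compute $\boldsymbol\mu^i=\mathrm{Solve}(\widehat{\boldsymbol\tau}_i)$ at both endpoints $i$ of $I$, and start with the partition $\{I\}$.
3. Repeat the following $J$ times, or until all intervals have length one. Among the intervals $[i,j]$ with $j-i\ge2$, bisect one with the largest score
$$G(i,j)=F(\boldsymbol\mu^i,\widehat{\boldsymbol\tau}_j)-F(\boldsymbol\mu^j,\widehat{\boldsymbol\tau}_j)+B(j-i)^2/W^2,$$
and run Solve at its midpoint.
4. At times $n+H\le t<n+2H$, let $\boldsymbol\mu_t$ minimize $F(\cdot,\widehat{\boldsymbol\tau}_t)$ among the parameters computed. Output $\mathrm h_t=\mathrm h^{\boldsymbol\mu_t}$.

**Theorem 4.** Assume (A1), (A2), and (2), and let $K\ge1$ and $\varepsilon_0\le\eta\le8^{-s}$. The excess $S_t=F(\boldsymbol\mu_t,\boldsymbol\tau_t)-R_t^\infty$ of Algorithm 1 satisfies
$$\max_{T<t\le2T}\mathbb ES_t\le C\Big(\eta+\frac{\xi^2}{\eta^{4+1/s}}\Big),\qquad \frac1T\sum_{t=T+1}^{2T}\mathbb ES_t\le C\Big(\eta+\frac{\xi^2}{\eta^4}\Big).\tag{5}$$
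For $\delta\in(0,1)$, let $\lambda=C\eta\sqrt{1+\log(1/\delta)/L}$. At each $T<t\le2T$, with probability at least $1-\delta$,
$$\overline R_t(\mathrm h_t)\le F(\boldsymbol\mu_t,\widehat{\boldsymbol\tau}_t)+\lambda\|\boldsymbol\mu_t\|_1\le R_t^\infty+S_t+2B\lambda .\tag{6}$$

*Proof.* See Appendix B. ∎

The middle term of (6) is the AMRC objective with a constant confidence vector, and it is available without further calls. Every run of Solve starts from scratch. Thus warm starts and stored subgradients cannot improve the worst-case rates by more than a constant factor.

## 6. Conclusion

In the high-dimensional setting studied, the gain from high-order tracking depends on access to the instance set. Without such access, the exponent for mistakes stops at $2/5$, even with known means. With $K$ subgradients per step, the optimal rates are (3) and (4), and optimization ahead of time attains them.

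The lower bounds use constructed instance sets, and distributions that may change abruptly while their means change smoothly. They do not exclude better performance for particular features or slowly changing distributions. We also leave open the optimal number of realized mistakes in oblivious scenarios when $K\ge1$ and the second term of (4) dominates.

## Appendix A. Proof of Theorem 3

Hiding signs in a maximum of linear functions goes back to Nemirovski & Yudin (1983). The count of exposed signs in A.5 adapts the string-guessing argument of Braun et al. (2017). The constant $c$ is chosen sufficiently small first, and $C_0$ sufficiently large afterwards.

### A.1 Directions for encoding signs

The next lemma is a product version of the embedding of Kashin (1977).

**Lemma 1.** For all integers $n_0,n_1\ge1$, there are $D\le Cn_02^{n_1}$ and $n_0n_1$ vectors $\mathbf u_j\in\{\pm1/2\}^D$ with the following property. For any numbers $\zeta_j\in[-1,1]$, some $\mathbf w$ with $\|\mathbf w\|_1\le32\sqrt{n_0}$ satisfies $\mathbf w^{\mathrm T}\mathbf u_j=\zeta_j$ for all $j$. In particular, the vectors are linearly independent.

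*Proof.* For $\mathbf r$ uniform on $\{\pm1\}^{n_0}$, we have $\mathbb E(\mathbf r^{\mathrm T}\boldsymbol\alpha)^4\le3\|\boldsymbol\alpha\|_2^4$. The Paley–Zygmund inequality gives
$$\mathbb P\{|\mathbf r^{\mathrm T}\boldsymbol\alpha|\ge\|\boldsymbol\alpha\|_2/2\}\ge3/16.$$
These events are unions of two halfspaces, so they have VC dimension $O(n_0)$. For VC dimension $V$, the expected uniform deviation of frequencies in $A$ samples is $O(\sqrt{V/A})$ (Vershynin, 2018, Theorem 8.3.23). Hence there are $\mathbf r_1,\dots,\mathbf r_A$, with $A\le Cn_0$, such that each event contains at least $A/8$ of them. For every $\boldsymbol\alpha$, it follows that
$$\frac1A\sum_{i=1}^A|\mathbf r_i^{\mathrm T}\boldsymbol\alpha|\ge\frac{\|\boldsymbol\alpha\|_2}{16}\ge\frac{\|\boldsymbol\alpha\|_1}{16\sqrt{n_0}}.$$

Let $\mathbf U$ have the columns $\frac12\boldsymbol\iota\otimes\mathbf r_i$ for $\boldsymbol\iota\in\{\pm1\}^{n_1}$ and $i\le A$. For a vector $\boldsymbol\alpha$ with blocks $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{n_1}$,
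$$\|\mathbf U^{\mathrm T}\boldsymbol\alpha\|_\infty=\frac12\max_i\sum_l|\mathbf r_i^{\mathrm T}\boldsymbol\alpha_l|\ge\frac{\|\boldsymbol\alpha\|_1}{32\sqrt{n_0}}.$$
The support function of $\{\mathbf U\mathbf w:\|\mathbf w\|_1\le32\sqrt{n_0}\}$ therefore dominates that of $[-1,1]^{n_0n_1}$, so the first set contains the second. Take the rows of $\mathbf U$ as the vectors $\mathbf u_j$. ∎

### A.2 Parameters and mean vectors

The assumptions on $\nu$ and $K$ give
$$\epsilon\le c\nu^s,\qquad \epsilon^{-2}\le c^{-2}\xi^{-4/5}\le2c^{-2}W^{1-\frac3{10s+5}}.\tag{7}$$
In particular, $\epsilon W\ge1$. Set
$$a=\frac{(2\pi)^{-s}}8,\quad P=\nu W,\quad \Delta=6\sqrt{\nu\epsilon},\quad N=\Big\lceil\frac{\Delta W}{2a}\Big\rceil,\quad M=24K,$$
$$n_0=\lfloor(512\epsilon)^{-2}\rfloor,\qquad n_1=\lfloor L/(10s+5)\rfloor .$$
For small $c$, we have $\Delta\le4a\nu$ and
$$N(M+1)\le\frac{144(K+1)W\sqrt{\nu\epsilon}}a=\frac{144c^{5/2}L}{a\epsilon^2}\le n_0n_1 .$$
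By (7) and $W\le m$, the dimension in Lemma 1 satisfies $D\le Cm^{1-2/(10s+5)}\le m/8$. Split $\mathbb R^d$ into four blocks of sizes $1,1,D',D$, where $D'=d-2-D\ge m/4$.

Place $N(M+1)$ vectors from Lemma 1 in the last block. Denote them by $\mathbf u_{i,j}$, where $0\le j\le M$ and $i$ is read modulo $N$.

Let $\Omega\subset\{\pm1\}^{D'}$ be a maximal set of codewords with pairwise inner products at most $D'/2$. Maximality and Hoeffding's inequality give $|\Omega|\ge\exp(D'/8)\ge\exp(m/32)$.

Fix a smooth nondecreasing function $\beta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Given codewords $\boldsymbol\omega_0,\boldsymbol\omega_1,\dots$, define
$$\theta_t=a\sin\frac{2\pi t}W,\qquad \mathbf v_t=\boldsymbol\omega_0+\sum_{l\ge1}\beta\Big(\frac{t-lW+2P}P\Big)(\boldsymbol\omega_l-\boldsymbol\omega_{l-1}).$$
The vector $\mathbf v_t$ lies in $[-1,1]^{D'}$. It is a codeword except possibly at the *switching steps* $lW-2P<t<lW-P$. At those steps,
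$$\theta_t\le-a\sin(2\pi\nu)\le-4a\nu\le-\Delta.\tag{8}$$
The mean vectors are
$$\boldsymbol\tau_t=\tfrac12\big(\mathbf z(\theta_t,\mathbf v_t),-\mathbf z(\theta_t,\mathbf v_t)\big),\qquad\text{where }\ \mathbf z(\theta,\mathbf v)=(1/8,\ \theta,\ 10\epsilon\mathbf v,\ \mathbf 0).$$
For $1\le r\le s$, the $r$-th time derivatives of $\theta_t$ and $10\epsilon\mathbf v_t$ are bounded by $a(2\pi/W)^r$ and $C\epsilon(\nu W)^{-r}$, where $C$ depends only on $\beta$ and $s$. Both bounds are at most $W^{-r}$ by (7), so (A1) holds.

The *test steps* are $t=lW+i$ with $1\le i\le P$. At such a step, $(\theta_t,\mathbf v_t)=(\theta_i,\boldsymbol\omega_l)$. There are $\nu T$ test steps in $(T,2T]$.

The numbers $\theta_1<\dots<\theta_P$ lie in $(0,\nu/8]$ and have spacing at least $4a/W$. Thus, for any $\theta$, the indices $i\le P$ with $|\theta_i-\theta|<\Delta$ form at most $N$ consecutive integers. We call them *near* $\theta$. They are distinct modulo $N$.

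### A.3 Instances and distributions

Let $g(\theta)=1/4+\sqrt{\theta^2+\nu^2}$. For $|\theta|\le a$, both $g(\theta)$ and $g(\theta)-\epsilon$ lie in $[1/4,1/3]$. Write
$$\gamma_i=g(\theta_i)-\epsilon,\qquad \mathbf o_{\boldsymbol\omega,i}=\mathbf z(\theta_i,\boldsymbol\omega)/\gamma_i.$$
For every $\boldsymbol\omega\in\Omega$ and $1\le i\le P$, take signs $b_{\boldsymbol\omega,i}$ and $\sigma_{\boldsymbol\omega,i,1},\dots,\sigma_{\boldsymbol\omega,i,M}$. The set $\mathcal X$ consists of the following points and their negatives.

- **Common instances:** $\mathbf 0$, the vectors $\mathbf u_{i,0}$, and $\mathbf z(\theta,\mathbf v)/g(\theta)$ for each of the finitely many pairs $(\theta,\mathbf v)$ that occur for some time and some sequence of codewords.
- **Keys:** $\mathbf o_{\boldsymbol\omega,i}-b_{\boldsymbol\omega,i}\mathbf u_{i,0}$.
- **Guards:** both points $\mathbf o_{\boldsymbol\omega,i}\pm\mathbf u_{i,0}-\sigma_{\boldsymbol\omega,i,j}\mathbf u_{i,j}$, for each $1\le j\le M$.

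All these points lie in $[-1,1]^d$.

We use distributions of the form $(x,y)=(y\mathbf r,y)$, where $y$ is a uniform sign independent of $\mathbf r\in\mathcal X$. Such a distribution has mean vector $\boldsymbol\tau_t$ whenever $\mathbb E\mathbf r=\mathbf z(\theta_t,\mathbf v_t)$.

The *neutral distribution* takes $\mathbf r=\mathbf z(\theta_t,\mathbf v_t)/g(\theta_t)$ with probability $g(\theta_t)$, and $\mathbf r=\mathbf 0$ otherwise. It does not depend on the signs. Every rule has error at least $(1-g(\theta_t))/2$ under it, since the label of $\mathbf 0$ is uniform.

At a test step $t=lW+i$, write $b=b_{\boldsymbol\omega_l,i}$. The *test distribution* takes
$$\mathbf r=\begin{cases}\mathbf o_{\boldsymbol\omega_l,i}-b\,\mathbf u_{i,0}&\text{with probability }\gamma_i,\\ b\,\mathbf u_{i,0}&\text{with probability }\gamma_i,\\ \mathbf 0&\text{otherwise.}\end{cases}$$
It also has mean vector $\boldsymbol\tau_t$. Let $q_t=\mathrm h_t(+1|\mathbf u_{i,0})-\mathrm h_t(+1|-\mathbf u_{i,0})$. The last two cases alone contribute an error of
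$$\gamma_i\frac{1-bq_t}2+\frac{1-2\gamma_i}2=\frac{1-g(\theta_t)}2+Z_t,\qquad Z_t=\frac{\epsilon-\gamma_ibq_t}2.\tag{9}$$

### A.4 The smallest minimax risk

**Lemma 2.** For all signs, codewords, and times, $R_t^\infty=(1-g(\theta_t))/2$, and (A2) holds with $B=5$.

*Proof.* Fix $t$ and write $\theta=\theta_t$. It suffices to find $\mathbf w$ such that
$$\|\mathbf w\|_1\le5,\qquad \mathbf w^{\mathrm T}\mathbf z(\theta,\mathbf v_t)=g(\theta),\qquad \max_{x\in\mathcal X}|\mathbf w^{\mathrm T}x|\le1.\tag{10}$$
Indeed, $\boldsymbol\mu=(\mathbf w/2,-\mathbf w/2)$ then has $\varphi(\boldsymbol\mu)=-1/2$ and $F(\boldsymbol\mu,\boldsymbol\tau_t)=(1-g(\theta))/2$. The neutral distribution shows that this value is optimal.

Suppose first that $t$ is not a switching step, so that $\mathbf v_t=\boldsymbol\omega\in\Omega$. Take the first three blocks of $\mathbf w$ to be
$$8\big(g(\theta)-\theta g'(\theta)-10\epsilon\big),\qquad g'(\theta),\qquad \boldsymbol\omega/D'.$$
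Since $g(\theta)-\theta g'(\theta)\in[1/4,5/16]$, their norms are at most $5/2$, $1$, and $1$. By Lemma 1, we can choose the last block so that
$$\mathbf w^{\mathrm T}\mathbf u_{i,0}=4\epsilon\,b_{\boldsymbol\omega,i},\qquad \mathbf w^{\mathrm T}\mathbf u_{i,j}=8\epsilon\,\sigma_{\boldsymbol\omega,i,j}\quad(j\ge1)$$
for all $i$ near $\theta$, with value zero at the remaining residues. This block has norm at most $256\epsilon\sqrt{n_0}\le1/2$. Thus $\|\mathbf w\|_1\le5$.

For $|\theta'|\le a$ and $\mathbf v\in[-1,1]^{D'}$, define the gap
$$\begin{aligned}\rho(\theta',\mathbf v)&=g(\theta')-\mathbf w^{\mathrm T}\mathbf z(\theta',\mathbf v)\\&=\big[g(\theta')-g(\theta)-g'(\theta)(\theta'-\theta)\big]+10\epsilon\big(1-\boldsymbol\omega^{\mathrm T}\mathbf v/D'\big).\end{aligned}\tag{11}$$
Both terms are nonnegative, and both vanish at $(\theta,\boldsymbol\omega)$. This gives the equality in (10).

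Also, $\mathbf w^{\mathrm T}\mathbf z(\theta',\mathbf v)\ge1/4-a-20\epsilon\ge0$. The last block contributes at most $12\epsilon$ in absolute value at any instance. Hence the common instances satisfy (10), and the listed keys and guards satisfy $\mathbf w^{\mathrm T}x\ge-1$. For their upper bounds, we use
$$\mathbf w^{\mathrm T}\mathbf o_{\boldsymbol\omega',i}=1+\frac{\epsilon-\rho(\theta_i,\boldsymbol\omega')}{\gamma_i}$$
and distinguish two cases.

*Case 1: $\boldsymbol\omega'=\boldsymbol\omega$ and $i$ is near $\theta$.* The displayed value is at most $1+4\epsilon$. The key has value at most $1+4\epsilon-4\epsilon=1$. Each guard has value at most $1+4\epsilon+4\epsilon-8\epsilon=1$.

*Case 2: $\boldsymbol\omega'\ne\boldsymbol\omega$ or $i$ is not near $\theta$.* If $\boldsymbol\omega'\ne\boldsymbol\omega$, the second term of (11) is at least $5\epsilon$. If $i$ is not near $\theta$, note that $g''\ge1/(3\nu)$ on $[-\nu,\nu]$, which contains $[\theta_i-\Delta,\theta_i+\Delta]$. The first term of (11) is then
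$$\int_\theta^{\theta_i}(\theta_i-u)g''(u)\,du\ge\frac{\Delta^2}{6\nu}=6\epsilon.$$
In either event, $\mathbf w^{\mathrm T}\mathbf o_{\boldsymbol\omega',i}\le1-12\epsilon$, so the key and guards have value at most 1.

At a switching step, take $\mathbf w=(8(g(\theta)-\theta g'(\theta)),\,g'(\theta),\,\mathbf 0,\,\mathbf 0)$. Then (11) holds without its second term. By (8), no index is near $\theta$, so the bounds for common instances and Case 2 prove (10). ∎

### A.5 Information revealed by the oracle

Let $K\ge1$, and draw all signs and codewords independently and uniformly. We consider two scenarios for each draw. The *neutral scenario* always uses the neutral distribution. The *reactive scenario* uses the test distribution at test steps with $Z_t>0$, and the neutral distribution otherwise.

Call a point a *candidate* if it belongs to $\mathcal X$ for some choice of signs. The first three blocks of a key or guard determine $(\boldsymbol\omega,i)$, and the vectors $\mathbf u_{i,j}$ are linearly independent. Consequently, the membership of each candidate that is not common is decided by exactly one sign. Fix an order of the candidates in which the keys and their negatives come last, and give $\mathcal X$ the induced order.

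A call at $\boldsymbol\mu$ can be answered by the following scan. Sort the candidates by decreasing $\varphi_x(\boldsymbol\mu)$, breaking ties by the fixed order. Visit them in turn, *exposing* the sign of each visited candidate if it is not yet exposed. Stop at the first candidate in $\mathcal X$. We also expose $b_{\boldsymbol\omega_l,i}$ immediately after $\mathrm h_{lW+i}$ is output, so that samples depend only on exposed signs.

Given the entire history of this process, the unexposed signs remain independent and uniform. The scans have two properties.

1. Each newly exposed sign ends the scan with conditional probability $1/2$. A call therefore exposes at most two signs in expectation.
2. A scan can expose $b_{\boldsymbol\omega,i}$ only after all $M$ signs $\sigma_{\boldsymbol\omega,i,j}$ have been exposed. Indeed, for each $j$, a candidate key $x$ is the midpoint of the candidate guards $x\pm\mathbf u_{i,j}$. By convexity of $\varphi_x(\boldsymbol\mu)$ in $x$ and the tie rule, one of these guards precedes $x$.

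Fix $l$ with $T\le lW<2T$. By the end of step $lW-2P$, at most $2T(2K+1)$ signs have been exposed in expectation. The history up to that step is independent of $\boldsymbol\omega_l$. Hence the probability that any sign indexed by $\boldsymbol\omega_l$ is already exposed is at most
$$\frac{2T(2K+1)}{|\Omega|}\le6m\exp\Big(\frac m{40}-\frac m{32}\Big)\le\frac14 .$$

Outside this event, each $b_{\boldsymbol\omega_l,i}$ that is exposed before $\mathrm h_{lW+i}$ is output requires $M$ exposures of its own guard signs. These occur during the $3P$ steps $lW-2P+1,\dots,lW+P$, whose scans expose at most $6KP$ signs in expectation. The expected number of key signs exposed before their tests is therefore at most
$$\frac P4+\frac{6KP}M=\frac P2.$$

If $b$ is unexposed when $\mathrm h_t$ is output, the conditional mean of $Z_t$ is $\epsilon/2$. The conditional mean of $(Z_t)_+$ is then at least $\epsilon/2$. Summing over the test steps in $(T,2T]$ gives, in both scenarios,
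$$\sum_t\mathbb E(Z_t)_+\ge\nu T\epsilon/4.\tag{12}$$

### A.6 Completion of the proof

Let $K\ge1$. By Lemma 2 and (9), the excess error in the reactive scenario is nonnegative at all steps and at least $(Z_t)_+$ at test steps. Inequality (12) then gives (a) for some realization of the signs and codewords.

In the neutral scenario, $\overline R_t(\mathrm h_t)-R_t^\infty$ satisfies the same bounds, which gives (b).

By (12), some realization of the neutral scenario and some test step $t$ also satisfy $\mathbb E(Z_t)_+\ge\epsilon/4$. Replace $\mathrm p_t$ by the test distribution at that step only. The scenario remains oblivious and the law of $\mathrm h_t$ is unchanged, which gives (c).

For $K=0$, fix distinct codewords $\boldsymbol\omega_0,\dots,\boldsymbol\omega_{2T/W}$ and keep the sequence constant afterwards. Use the test distribution at every test step. This scenario is oblivious, and neither $\boldsymbol\tau_t$ nor $R_t^\infty$ depends on the signs. Each test up to time $2T$ uses a sign that has not affected any earlier sample. For uniform signs, $\mathbb EZ_t=\epsilon/2$ at these steps, and the excess is nonnegative at all other steps. This gives (a) for some realization of the signs. ∎

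## Appendix B. Proof of Theorem 4

Concavely parameterized problems admit approximate solution paths with $O(\eta^{-1/2})$ pieces (Giesen et al., 2012), and the bisection is a variant of the sandwich method (Rote, 1992). The analysis below accounts for forecast errors, inexact solutions, and the budget at each step.

### B.1 Curvature of the smallest minimax risk

For $\|\boldsymbol\mu\|_1\le B$, let $S(\boldsymbol\mu,t)=F(\boldsymbol\mu,\boldsymbol\tau_t)-R_t^\infty\ge0$. By (A1) and (A2), both terms of $S$ change by at most $B/W$ per step. For $s\ge2$, define
$$\kappa_t=2R_t^\infty-R_{t+1}^\infty-R_{t-1}^\infty+B/W^2.$$

**Lemma 3.** Let $s\ge2$. Then $\kappa_t\ge0$, and the following hold whenever the time indices are valid:
$$\sum_{t\in A}\kappa_t\le\frac{2B}W+\frac{B|A|}{W^2}\quad\text{for every integer interval }A,\tag{13}$$
$$S(\boldsymbol\mu,i+r)\le2S(\boldsymbol\mu,i)+r\sum_{|t-i|<r}\kappa_t\quad\text{for }r\ge0,\tag{14}$$
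$$S(\boldsymbol\mu,t)\le\max\{S(\boldsymbol\mu,i),S(\boldsymbol\mu,j)\}+\frac{B(j-i)^2}{W^2}\quad\text{for }i\le t\le j.\tag{15}$$

*Proof.* Adding the two inequalities $R_{t\pm1}^\infty\le F(\boldsymbol\mu_t^\infty,\boldsymbol\tau_{t\pm1})$ and using (A1) gives $\kappa_t\ge0$. The sum in (13) telescopes.

The centered second difference of $S(\boldsymbol\mu,\cdot)$ at $t$ lies in $[\kappa_t-2B/W^2,\kappa_t]$. Its upper bound gives
$$S(\boldsymbol\mu,i+r)-2S(\boldsymbol\mu,i)+S(\boldsymbol\mu,i-r)\le\sum_{|t-i|<r}(r-|t-i|)\kappa_t,$$
and (14) follows because $S\ge0$. Its lower bound shows that $S(\boldsymbol\mu,t)+B(t-i)(t-j)/W^2$ is convex in $t$, which gives (15). ∎

### B.2 Forecast and solver errors

The conditions on $\eta$ imply $L/\eta^2\le H\le W/4$ and $H\ge s$. Hence
$$J\ge\max\{1,KH\eta^2/(2L)\},\qquad Q\ge L/(6\eta^2).$$
The at most $J+2$ runs of Solve fit within the $KH$ available calls.

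Fix a block and let $E=\max_{t\in I}\|\widehat{\boldsymbol\tau}_t-\boldsymbol\tau_t\|_\infty$. By Newton's formula and (A1), $\boldsymbol\tau_t$ is within $(3H/W)^s$ of a polynomial of degree at most $s-1$ on $[n-H,n+2H]$.

In the monomial basis of $(t-n)/H$, the normalized Gram matrix of the fit is positive definite for $H\ge s$ and has a positive definite limit as $H\to\infty$. Its inverse is therefore bounded in terms of $s$. The fit reproduces polynomials, and clipping does not increase the error, so
$$E\le C\Big(\frac HW\Big)^s+C\max_{0\le j<s}\Big\|\frac1H\sum_{i=1}^H\Big(\frac iH\Big)^j\big(\Phi(x_{n-i},y_{n-i})-\boldsymbol\tau_{n-i}\big)\Big\|_\infty .$$
The summands are bounded martingale differences, also in reactive scenarios. Azuma's inequality and a union bound over the $sm$ sums give $\mathbb P\{E>\lambda\}\le\delta$. Integrating this tail gives $\mathbb EE\le C\eta$.

Since $|F(\boldsymbol\mu,\widehat{\boldsymbol\tau}_t)-F(\boldsymbol\mu,\boldsymbol\tau_t)|\le E\|\boldsymbol\mu\|_1$, inequality (6) follows from (1). By (MD), every computed parameter also satisfies
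$$S(\boldsymbol\mu^i,i)\le\zeta:=C\eta+2BE.$$

If $s=1$, the parameter at the left endpoint has excess at most $\zeta+2BH/W\le\zeta+4B\eta$ throughout $I$. The selection in step 4 adds at most $2BE$, so (5) follows. We assume $s\ge2$ from now on.

### B.3 Bisection

For a dyadic subinterval $[i,j]$ of $I$ with length $r$, define the deterministic quantity
$$\Lambda(i,j)=r\sum_{|t-i|<r}\kappa_t+Br^2/W^2.$$
If both endpoints have been solved, the definition of the score gives
$$\big|G(i,j)-Br^2/W^2-S(\boldsymbol\mu^i,j)\big|\le2\zeta.$$
Together with (14) and (15), this yields
$$G(i,j)\le4\zeta+\Lambda(i,j),\qquad \max_{i\le t\le j}S(\boldsymbol\mu^i,t)\le G(i,j)+3\zeta.\tag{16}$$

Let $\Gamma_n=2H\sum_{n<t<n+2H}\kappa_t+BH^2/W^2$. At depth $l$ there are $2^l$ dyadic intervals, and each $\kappa_t$ appears in at most two of their values $\Lambda$. These values thus sum to at most $2^{-l}\Gamma_n$. For $\gamma>0$, the number of dyadic intervals with $\Lambda>\gamma$ is at most
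$$\sum_{l\ge0}\min\{2^l,2^{-l}\Gamma_n/\gamma\}\le4\sqrt{\Gamma_n/\gamma}.$$
This number is less than $J$ for $\gamma=25\Gamma_n/J^2$.

If step 3 stops early, every time in $I$ has been solved. Otherwise it bisects $J$ distinct intervals, one of which has $\Lambda\le\gamma$. That interval had the largest score when it was selected, so all scores were then at most $4\zeta+\gamma$.

In either case, (16) shows that every $t\in I$ has a computed parameter with excess at most $7\zeta+\gamma$. Step 4 adds at most $2BE\le\zeta$. Therefore
$$\mathbb ES_t\le C\eta+\frac{25\Gamma_n}{J^2}\le C\eta+\frac{C\xi^2}{\eta^4}\cdot\frac{W^2\Gamma_n}{H^2}.\tag{17}$$

By (13), $\Gamma_n\le9BH/W$. Since $W/H\le\eta^{-1/s}$, inequality (17) proves the first bound in (5).

At most $2T/H$ blocks meet $(T,2T]$. Their ranges $(n,n+2H)$ cover each time at most twice and lie within an interval of length $2T$. By (13) and $T\ge W$,
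$$\sum_n\Gamma_n\le4H\Big(\frac{2B}W+\frac{2BT}{W^2}\Big)+\frac{2BTH}{W^2}\le\frac{18BTH}{W^2}.$$
Each block serves $H$ steps, so averaging (17) proves the second bound in (5). ∎

## Appendix C. Proof of Theorem 1

The lower bound is Theorem 3(a) with $K=0$ and $\nu=\lfloor W/16\rfloor/W\ge1/32$.

The upper bound uses restarts as in Besbes et al. (2015). Jia et al. (2023) showed for bandits that restarts can exploit second-order smoothness without estimating derivatives.

Let $H=\lceil W(L/W)^{1/5}\rceil\le W/2$. Run (MD) on the losses of Fathony et al. (2016),
$$f_t(\boldsymbol\mu)=1-\Phi(x_t,y_t)^{\mathrm T}\boldsymbol\mu+\varphi_{x_t}(\boldsymbol\mu),$$
and restart whenever $(t-1)\bmod W$ is a multiple of $H$. Output $\mathrm h_t=\mathrm h^{\boldsymbol\mu_t}$ for the current iterate $\boldsymbol\mu_t$. This requires no oracle calls.

By (1), $\mathbb P\{\hat y_t\ne y_t\}\le\mathbb Ef_t(\boldsymbol\mu_t)$. For a fixed $\boldsymbol\mu$, we also have $\mathbb Ef_t(\boldsymbol\mu)\le F(\boldsymbol\mu,\boldsymbol\tau_t)$. In the block that starts at $i$, apply (MD) with comparator $\boldsymbol\mu_i^\infty$. By (14), the expected excess of mistakes in that block is at most
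$$C\sqrt{HL}+\sum_{r=0}^{H-1}S(\boldsymbol\mu_i^\infty,i+r)\le C\sqrt{HL}+H^2\sum_{|t-i|<H}\kappa_t .$$
The interval $(T,2T]$ consists of at most $2T/H$ blocks, and each $\kappa_t$ appears for at most four of them. By (13), the excess per step is at most
$$C\sqrt{L/H}+16BH^2/W^2\le C(L/W)^{2/5}.$$
This proves the upper bound. ∎

## Appendix D. Proof of Theorem 2

**Upper bounds.** By (1),
$$(\ell(\mathrm h_t,\mathrm p_t)-R_t^\infty)_+\le\overline R_t(\mathrm h_t)-R_t^\infty\le S_t.$$
Apply Theorem 4 with $\eta=\max\{\varepsilon_0,\xi^{2s/(5s+1)}\}$ for (3), and with $\eta=\max\{\varepsilon_0,\xi^{2/5}\}$ for (4). Both choices are at most $8^{-s}$ by (2). A learner that knows $\mathcal X$ can simulate any number of calls, so it attains order $\varepsilon_0$.

**Statistical lower bound.** We use the standard Assouad argument with a fixed, known instance set. Let $N=\lfloor\log_2d\rfloor$. Index $2^N$ coordinates by $\boldsymbol\iota\in\{\pm1\}^N$. Let $\mathcal X$ consist of $x^1,\dots,x^N$, where $x^j$ has value $\iota_j$ at coordinate $\boldsymbol\iota$ and zeros in the remaining coordinates.

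Set $H=\lceil W\varepsilon_0^{1/s}\rceil$, so that $H\le W/6$ and $H\le2L/\varepsilon_0^2$. In each block $3Hl\le t<3H(l+1)$, draw an independent uniform $\boldsymbol\sigma\in\{\pm1\}^N$. With $u=t/H-3l$ and $\beta$ as in A.2, let
$$\mathrm p_t(x^j,y)=\frac{1+y\sigma_j\epsilon_t}{2N},\qquad \epsilon_t=c\,\varepsilon_0\,\beta(u)\beta(3-u).$$
Since $\varepsilon_0\le(H/W)^s$, assumption (A1) holds for small $c$.

Let $\mathbf w$ be the basis vector of coordinate $\boldsymbol\sigma$. The parameter $(\mathbf w/2,-\mathbf w/2)$ has norm 1 and objective value $(1-\epsilon_t)/2$, which is the Bayes risk of $\mathrm p_t$. Thus (A2) holds, and the excess error of any rule is
$$\frac{\epsilon_t}N\sum_{j=1}^N\mathrm h_t(-\sigma_j|x^j).$$

Consider a step with $1\le u\le2$. Flipping one current sign $\sigma_j$ changes the law of the history by a Kullback–Leibler divergence of at most $6Hc^2\varepsilon_0^2/N\le1/2$. By Pinsker's inequality, $\mathbb E\,\mathrm h_t(-\sigma_j|x^j)\ge1/4$.

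At least $T/6$ steps in $(T,2T]$ are of this type, and the excess is nonnegative at all others. Both criteria are therefore at least $c\varepsilon_0/24$, already for oblivious scenarios. The same bound holds for the average worst-case error, because $\overline R_t(\mathrm h_t)\ge\ell(\mathrm h_t,\mathrm p_t)$.

**Remaining lower bounds.** If $K>K^*$, then $\xi^{2/5}\le\xi^{2s/(5s+1)}\le\varepsilon_0$, and the statistical bound suffices.

Otherwise, parts (a) and (b) of Theorem 3 with $\nu=\lfloor W/16\rfloor/W$ give the term $\xi^{2/5}$ in both versions of (4).

For (3), take $\nu=\lceil W\xi^{2/(5s+1)}\rceil/W$. Since $K\le K^*$, we have $W\xi^{2/(5s+1)}\ge\frac12W^{2s/(2s+1)}\ge1$. Hence $\nu\le2\xi^{2/(5s+1)}\le1/16$ by (2). Part (c) of Theorem 3 then gives a lower bound of order
$$\xi^{2/5}\,\xi^{-2/(25s+5)}=\xi^{2s/(5s+1)}.$$
Finally, $\xi\asymp L/(KW)$ for $K\ge1$, and the maximum of two lower bounds is at least half their sum. This proves (3) and (4). ∎
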